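# Lost Packets Compound Along Safety Certified Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cooperative adaptive cruise control (CACC) system that certifies safety from the current gap and the last received speed must treat every lost packet as a possible emergency stop. Such a certificate is proved for one pair of vehicles and then holds for any platoon. We show that its cost in road space does not pass from the pair to the platoon in the same way. We assume a leader at constant speed and independent, identically distributed stationary links whose outages have finite moments. For each fixed platoon size, we determine the least mean length to first order in the update period and give a decentralized controller that attains it. The part due to packet loss is a last-passage percolation value. We then let the platoon grow, with maximum acceleration $A$ and with guaranteed and maximum braking both equal to $b$. Under independent losses of probability $p\to0$, each vehicle pays asymptotically $(1+b/A)p$ periods of headway. The mean age of information accounts for only $p$, and a single follower pays half the platoon's rate when $b/A$ is an integer. Under bursty losses, a single follower can pay arbitrarily little while a long platoon pays arbitrarily much per vehicle.

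## I. Introduction

The capacity of a highway depends on how closely its vehicles can follow one another. CACC shortens this distance by sending the state of each vehicle to its follower over a wireless link. These links lose packets, so a designer needs to know how much road a given loss pattern consumes.

Two approaches address unreliable links. String stability analysis fixes a class of regulators and finds conditions under which disturbances are not amplified, for example under random losses [5] or random delays [6]. Safety analysis excludes collisions. Loos et al. verified adaptive cruise control in differential dynamic logic [2], and studied the expected efficiency of one follower that returns control to its driver after a timeout [3]. Da Silva and Lin [1] removed the timeout: their envelope lowers the last received speed as it ages, and is safe under every loss pattern. Later work gives spacing guarantees for particular controllers under losses [7], [8], and a verified protocol that tolerates communication failures [4].

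Da Silva and Lin suggest that their envelope can be used to trade communication performance against distance. This raises a question that we have not found in the literature. *Safety passes from a pair to a platoon; does the cost of packet loss?* A follower can halt its stopping point at once, but bounded acceleration makes it slow to regain the lost ground. If the next vehicle loses a packet during this recovery, the two setbacks add up.

Our main contribution is the exact first-order law of this accumulation. For a cruising leader, a fixed platoon size and a short update period, the least extra length is given by a last-passage problem over the lost packets (Theorem 1). For equal guaranteed and maximum braking, we estimate the resulting long-platoon constant (Theorems 3 and 4). Under a speed limit, this constant remains a lower bound when the platoon grows before the period shrinks (Theorem 2).

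- Unlike [1], [2] and [4], which establish safety, we find the least cost of the certificate. Our lower bound covers even centralized controllers that know all losses in advance.
- Unlike [3], which evaluates one follower, we treat a platoon. We prove that no constant multiple of the single follower's cost bounds the cost per vehicle over all channels.
- Unlike [5]–[8], we fix no regulator. The cost depends on the ratio of acceleration to braking, which the mean age of information [9] does not reflect.
- Unlike [10]–[12], which start from a queueing or percolation model, we derive one from vehicle dynamics. We use the shape theorem of [11], and adapt the multiscale idea of [12] to bursts of losses.

Section II formulates the problem. Sections III–V solve it for a fixed platoon, Sections VI and VII treat long platoons, and Section VIII concludes.

## II. System Model and Problem Formulation

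We use the scenario of [1] with $n$ followers, a constant period and a constant delay. Vehicle $0$ leads, vehicle $i$ follows vehicle $i-1$, and
$$x_i'=v_i\ge0,\qquad v_i'=a_i\in[-B,A].$$
Each vehicle can count on a deceleration $b$, where $0<b\le B$. Vehicle lengths and a standstill clearance are subtracted from the positions, so a nonnegative gap means no collision. Put
$$\kappa=A/b>0,\qquad c=1+\kappa,\qquad \theta=b/B .$$

Accelerations are constant over slots of length $\epsilon$, except that a vehicle that stops stays at rest until the slot ends. At the end of each slot, a vehicle sends its speed to its follower. The packet is lost or arrives after a delay $\tau\le\epsilon$. The follower's slots start at the scheduled arrival times.

Let $h=\tau+\epsilon$. We read the trajectory of vehicle $i$ on a local clock that is $ih$ behind real time, and write $f[k]=f(k\epsilon)$. Slot $k$ ends at local time $k\epsilon$. Thus packet $k$ of link $i$ carries $v_{i-1}[k]$ and is due when slot $k$ of vehicle $i$ starts.

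Let $r_i[k]$ be the number of consecutive losses on link $i$ ending with packet $k$. The loss sequences of the links are independent copies of a stationary sequence indexed by $\mathbb Z$, called the *channel*. Its law does not depend on $\epsilon$, and $r_i[k]$ has finite moments of all orders.

For $t\le0$, the platoon has speed $v>0$ and formation
$$x_i(t)=vt-ig,\qquad g=\frac{v^2}{2b}-\frac{v^2}{2B},$$
whose real gaps are $g+vh$. The vehicles know this formation, so their constraints and control laws use $\min(r_i[k],k)$ in place of $r_i[k]$.

As in classical safe following [13], consider the stopping points
$$\sigma_i=x_i+\frac{v_i^2}{2b},\qquad S_i=x_i+\frac{v_i^2}{2B}.$$
They satisfy
$$\sigma_i'=v_i(1+a_i/b)\le cv_i,\qquad S_i'\ge0. \tag{1}$$
The estimate of $S_{i-1}$ used in [1] is $M_i[k]=F(k\epsilon+\tau,(k-r_i[k])\epsilon)$, where
$$F(t,s)=x_{i-1}(t)+\frac{(v_{i-1}(s)-B(t-s))_+^2}{2B}.$$

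**Definition 1.** A motion is *certified* if $\sigma_i[k]\le M_i[k]$ for all $i,k\ge1$.

For $s\le t$, the function $F$ is nondecreasing in $s$, satisfies $0\le\partial_tF\le(A+B)(t-s)$, and has $F(s,s)=S_{i-1}(s)$. Hence $M_i$ is nondecreasing, and for $0\le j\le r_i[k]$,
$$S_{i-1}[k-r_i[k]]\le M_i[k]\le S_{i-1}[k-j]+\tfrac12(A+B)(j+1)^2\epsilon^2. \tag{2}$$

The envelope of [1] permits driving only if
$$\sigma_i[k-1]+c\epsilon\,(v_i[k-1]+A\epsilon/2)<M_i[k].$$
Otherwise $\sigma_i$ does not increase. Every motion in that envelope is therefore certified. Definition 1 also allows intermediate accelerations.

Certified motions have no collisions. Indeed, $\sigma_i$ is monotone within a slot, so $\sigma_i\le M_i[k]\le S_{i-1}$ at each real time in slot $k$. The gap is then at least $v_i^2/2b-v_{i-1}^2/2B$. A negative gap would thus be increasing, so the gap cannot become negative.

Call a certified motion *admissible* if the leader keeps speed $v$ and
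$$\sup_k\mathbb E\big(|x_i[k]-vk\epsilon|+v_i[k]^2\big)<\infty\quad\text{for every }i.$$
Its accelerations may depend on all past and future losses. Its *mean length* is the lower Cesàro limit of the expected real distance from vehicle $n$ to the leader, sampled when the slots of vehicle $n$ end. Write the infimum of the mean length as
$$n(g+vh)+v\epsilon P_n(\epsilon).$$
We call $P_n(\epsilon)$ the *price* of packet loss. It is measured in update periods.

**Problem 1.** Determine $P_n(\epsilon)$ as $\epsilon\to0$, and find a controller that attains the limit. Compare the price per vehicle of a long platoon with the price of one follower.

We first define the candidate value, then prove matching bounds, and finally evaluate it. Each theorem is stated after its proof.

## III. The Last-Passage Value $w_n$

**Definition 2.** A *path* from slot $k=k_n$ visits links $n,n-1,\dots,1$, moving backward in time. On link $i$, it takes $m_i\ge0$ *recovery steps* and then crosses $j_i$ lost packets:
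$$0\le j_i\le r_i[k_i-m_i],\qquad k_{i-1}=k_i-m_i-j_i.$$
Its *span* is $k_n-k_0$, and its *score* is $\sum_i\theta^{n-i}(j_i-\kappa m_i)$. The supremum of the scores is $w_n[k]$.

Equivalently, $w_0=0$ and
$$w_i[k]=\sup_{m\ge0}\ \max_{0\le j\le r_i[k-m]}\big(\theta w_{i-1}[k-m-j]+j-\kappa m\big). \tag{3}$$
Path formulas of this kind are standard for queues in series [10]. Our candidate for the price is
$$\Lambda_n=W_n+(1-\theta)\sum_{i<n}W_i,\qquad W_i=\mathbb E\,w_i[0].$$

Write $Y=O_*(\epsilon^a)$ if each moment of $Y/\epsilon^a$ is bounded uniformly in time and in small $\epsilon$.

**Lemma 1.** If $Y$ and $J\ge0$ are $O_*(1)$, then so are
$$\max_{0\le j\le J[k]}|Y[k-j]|\qquad\text{and}\qquad\max\{m\ge0:\ m\le|Y[k-m]|\}.$$

*Proof.* Their moments of order $\nu$ are at most
$$\sum_j\big(\mathbb E|Y[k-j]|^{2\nu}\,\mathbb P(J[k]\ge j)\big)^{1/2}\quad\text{and}\quad\sum_m m^\nu\,\mathbb P(|Y[k-m]|\ge m).$$
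Markov's inequality bounds both sums uniformly. ∎

In (3), only values of $m$ giving a nonnegative term matter. Lemma 1 and induction therefore show that $w_i=O_*(1)$ and that optimal paths exist.

To connect paths with vehicles, define
$$e_i=vt-ig-x_i,\quad z_i=\frac{v_i^2-v^2}{2b},\quad u_i=e_i-z_i,\quad y_i=\theta u_i+(1-\theta)e_i .$$
The real length of the platoon is $n(g+vh)+e_n$. The quantities $u_i$ and $y_{i-1}$ are the lags of $\sigma_i$ and $S_{i-1}$ behind the same reference, $vt-ig+v^2/2b$. Thus (1) and (2) give
$$u_i'\ge-\kappa v-c(v_i-v), \tag{4}$$
$$u_i[k]\ge y_{i-1}[k-j]+v\epsilon j-\tfrac12(A+B)(j+1)^2\epsilon^2\qquad(0\le j\le r_i[k]). \tag{5}$$

Set $f_0=0$, $f_i=\theta f_{i-1}+(1-\theta)e_{i-1}$ and $q_i=u_i-f_i$. Since $e_i=f_i+q_i+z_i$, we have
$$y_{i-1}=\theta q_{i-1}+f_i,\qquad e_n=q_n+z_n+(1-\theta)\sum_{i<n}(q_i+z_i). \tag{6}$$

For an admissible motion, let $\langle Y\rangle$ be the limit of $T^{-1}\sum_{k=1}^T\mathbb E\,Y[k]$. We take it along a subsequence that realizes the mean length and on which all averages used converge. These averages are invariant under time shifts.

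The displacement in slot $k$ equals $\epsilon(v_i[k-1]+v_i[k])/2$ unless $v_i[k]=0$. In that case the error is at most $B\epsilon^2$. The mean displacement is $v\epsilon$, so
$$|\langle v_i-v\rangle|\le \frac{B\epsilon}{v^2}\langle(v_i-v)^2\rangle,\qquad 2b\langle z_i\rangle=(1+O(\epsilon))\langle(v_i-v)^2\rangle. \tag{7}$$
In particular, $\langle z_i\rangle\ge0$ for small $\epsilon$.

## IV. The Lower Bound on $P_n$

In this section and the next, $n$ is fixed. Constants $C$ do not depend on $\epsilon$, $\tau$ or the motion.

Take an admissible motion. We may assume $\langle e_n\rangle\le v\epsilon\Lambda_n$, and we first show that its speeds stay near $v$ on average. By (5) with $j=0$ and by (6),
$$\langle q_i\rangle\ge\theta\langle q_{i-1}\rangle-C\epsilon^2,$$
so $\langle q_i\rangle\ge-C\epsilon^2$. If $\theta<1$, then (6) gives $\langle z_i\rangle\le C\epsilon$ for every $i$.

If $\theta=1$, then $g=0$ and $q_i=u_i$. The absence of collisions and $h\le2\epsilon$ give $x_i[k+2n]\ge x_n[k]$. Hence $\langle e_i\rangle\le\langle e_n\rangle+2nv\epsilon$, and again $\langle z_i\rangle=\langle e_i-q_i\rangle\le C\epsilon$.

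In both cases, (7) yields
$$\langle\Delta\rangle\le C\sqrt\epsilon,\qquad\text{where }\Delta=\epsilon+\sum_i|v_i-v|.$$

Fix $K$, and let constants depend on it. Consider a path from a slot $k>2nK$ with all $m_i,j_i\le K$. During its span, each speed differs from $v$ by at most $C\Delta[k]$, and each $f_i$ changes by at most $C\epsilon\Delta[k]$. Apply (4) to the recovery steps and (5) to the lost packets. This gives
$$q_i[k_i]\ge\theta q_{i-1}[k_{i-1}]+v\epsilon(j_i-\kappa m_i)-C\epsilon\Delta[k].$$

Let $w_i^K$ be the best score among paths over links $i,\dots,1$ with these step bounds. Iterating the inequality, maximizing over paths and averaging gives
$$\langle q_i\rangle\ge v\epsilon\,\mathbb E\,w_i^K[0]-C\epsilon^{3/2}.$$
Insert this in (6), let $\epsilon\to0$, and then let $K\to\infty$. By monotone convergence,
$$\liminf_{\epsilon\to0}P_n(\epsilon)\ge\Lambda_n. \tag{8}$$

**Remark (radar memory).** A follower could replace packets by differencing exact gap readings, which the certificate of [1] does not do. Any fixed radar tolerance $\delta>0$ removes this option in our limit. Suppose a follower observes only gaps and received packets, cannot brake harder than $b$, and is safe for all predecessor motions and all reading errors up to $\delta$.

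Consider a run with errors at most $\delta/2$, and let $j\le\min(r_i[k],K)$. For small $\epsilon$, its observations at the start of slot $k$ are consistent with a predecessor braking at rate $B$ since time $(k-j)\epsilon$. Safety then forces $\sigma_i[k]\le S_{i-1}[k-j]$. This supplies every instance of (5) used above, so the lower bound applies to such followers with arbitrary memory.

## V. The Optimal Controller

Let follower $i$ choose its acceleration in slot $k$ so that
$$\sigma_i[k]=\min\Big\{S_{i-1}[k-r_i[k]],\ \ \sigma_i[k-1]+c\epsilon\min\big(v,\ v_i[k-1]+A\epsilon/2\big)\Big\}. \tag{9}$$
It needs only its own motion, the cruise speed, the last received speed, and the gap measured when that speed was sent.

The first term of (9) is nondecreasing in $k$. Hence the required value lies between those produced by the accelerations $-b$ and $A$, and can be realized. By (2), the motion is certified whatever the predecessor and the channel do.

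A nonnegative acceleration advances $\sigma_i$ by at least $\epsilon v_i[k-1]$, so it is used only if $v_i[k-1]\le cv$. Thus $v_i\le cv+A\epsilon$. It follows that the coefficient $\beta_i$ in
$$e_i'=v-v_i=-\beta_i(e_i-u_i),\qquad \beta_i=\frac{2b}{v+v_i}, \tag{10}$$
lies between two positive constants.

Put $U[k]=y_{i-1}[k-r_i[k]]+v\epsilon r_i[k]$. In terms of lags, (9) reads
$$u_i[k]=\max\Big\{U[k],\ \ u_i[k-1]-\kappa v\epsilon+c\epsilon\big(v-v_i[k-1]-A\epsilon/2\big)_+\Big\}. \tag{11}$$
We have $u_i[k]\ge U[k]$ and $u_i'\le v$. Together with (10) and induction on $i$, these give $u_i,e_i\ge-iv\epsilon$ at all times.

We next bound the positive parts in (11). Let $l\le k$ be the last index with $u_i[l]=U[l]$; the index $0$ qualifies. Put $m=k-l$. In the slots from $l+1$ to $k$, the vehicle accelerates at rate $A$ whenever it starts the slot below speed $v-A\epsilon/2$.

Once it reaches that speed, it does not fall below it in these slots. Indeed, advancing $\sigma_i$ by $cv\epsilon$ while decelerating requires an initial speed above $cv$, and $cv-b\epsilon\ge v$ for small $\epsilon$. With $D=(v-v_i[l])_+$, the positive parts therefore sum to at most
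$$c\epsilon\sum_{s\ge0}\big(D-A\epsilon(s+\tfrac12)\big)_+\le\frac{cD^2}{2A}.$$
By (10) and the lower bound on $e_i$, we have $D\le C(|U[l]|+\epsilon)$. Consequently,
$$-iv\epsilon\le u_i[k]\le U[l]-\kappa v\epsilon m+C(|U[l]|+\epsilon)^2. \tag{12}$$

We now prove by induction on $i$ that
$$u_i,\ e_i,\ v_i-v=O_*(\epsilon),\qquad q_i[k]\le v\epsilon w_i[k]+O_*(\epsilon^2). \tag{13}$$
The case $i=0$ is trivial. Assume (13) for the vehicles ahead of $i$. Lemma 1 gives $U=O_*(\epsilon)$. By (12), $m\le Y[k-m]$ for a process $Y=O_*(1)$. Lemma 1 then gives $m=O_*(1)$, $U[l]=O_*(\epsilon)$ and $u_i[k]=O_*(\epsilon)$.

The bound on $u_i$ extends between samples because $u_i'\le v$. Solving (10) and applying Minkowski's inequality gives $e_i=O_*(\epsilon)$, and hence $v_i-v=O_*(\epsilon)$.

Finally, $f_i$ is a linear combination of $e_0,\dots,e_{i-1}$. By Lemma 1, it changes by $O_*(\epsilon^2)$ over the last $m+r_i[l]$ slots. Thus (6) and (12) give
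$$q_i[k]\le\theta q_{i-1}[l-r_i[l]]+v\epsilon(r_i[l]-\kappa m)+O_*(\epsilon^2).$$
The induction hypothesis, Lemma 1 and (3) complete the proof of (13).

The motion is therefore admissible, and (6), (7) and (13) give $\langle e_n\rangle\le v\epsilon\Lambda_n+C\epsilon^2$. Together with (8), this proves the following.

**Theorem 1.** *For every channel of Section II, every $0<b\le B$ and every fixed $n$,*
$$\lim_{\epsilon\to0}P_n(\epsilon)=\Lambda_n,$$
*uniformly in $\tau\in[0,\epsilon]$. The controller (9) is collision-free under every loss pattern, and its mean length is at most $n(g+vh)+v\epsilon\Lambda_n+O(\epsilon^2)$.*

## VI. The Platoon Price $\gamma$

Follow an optimal path over $n$ links by an optimal path over the next $n'$ links. Independence and stationarity give
$$W_{n+n'}\ge W_n+\theta^nW_{n'}.$$
For $\theta=1$, Fekete's lemma shows that
$$\gamma:=\lim_n\Lambda_n/n=\sup_n\Lambda_n/n\in[0,\infty].$$

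For $\theta<1$, the sequence $W_n$ is nondecreasing, so $\Lambda_n/n$ tends to $\gamma_\theta=(1-\theta)\lim W_n$. The concatenation inequality gives $\gamma_\theta\ge W_n(1-\theta)/(1-\theta^n)$. Summation by parts writes a discounted score as a nonnegative combination of undiscounted scores of initial segments. This gives $W_n\le\gamma\sum_{a<n}\theta^a$. Using Fatou's lemma for the limit, we obtain, for fixed $\kappa$,
$$\Lambda_1\le\gamma_\theta\le\gamma,\qquad\lim_{\theta\uparrow1}\gamma_\theta=\gamma .$$
Thus $\gamma$ also describes nearly equal braking bounds. **From now on, $b=B$.**

**Definition 3.** A pair $(\xi,\zeta)$ is *attainable* if there are random paths over $n$ links with
$$\frac1n\Big(\sum m_i,\sum j_i\Big)\to(\xi,\zeta)\quad\text{in }L^1.$$

We use three facts.

1. If one random path over $n$ links has finite mean totals $n(\xi,\zeta)$, then $(\xi,\zeta)$ is attainable. This follows by concatenating independent copies.
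2. If $(\xi,\zeta)$ is attainable and $0\le t\le1$, then so is every $(\xi',\zeta')$ with $\xi'\ge t\xi$ and $0\le\zeta'\le t\zeta$. Use only a fraction of the links and add recovery steps.
3. We have $\gamma=\sup(\zeta-\kappa\xi)$ over attainable pairs. One inequality is immediate. For the other, apply fact 1 to paths that realize $w_n^K$.

The definition of $\gamma$ lets $\epsilon\to0$ before $n\to\infty$. We now prove the lower bound in the other order, for admissible motions whose speeds are at most a constant $V$. Here constants do not depend on $n$.

Fix an attainable pair $(\xi,\zeta)$ and $\delta\in(0,1)$. We may assume $\langle e_n\rangle\le nv\epsilon\zeta$. Each real gap $d$ is nonnegative on $\mathbb R$ and has $|d''|\le A+B$. Taylor's formula therefore gives $(d')^2\le2(A+B)d$. In local time, this implies
$$(v_i[k]-v_{i-1}[k])^2\le C\big(e_i[k]-e_{i-1}[k]+C\epsilon\big).$$
Summing over $i$ and applying Cauchy–Schwarz gives
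$$\sum_{i=1}^n\langle|v_i-v_{i-1}|\rangle\le Cn\sqrt\epsilon. \tag{14}$$

Consider vehicles $a,\dots,a+N$, and put $s=\lfloor(\xi+\zeta+\delta)N\rfloor$. Let $G[k]$ indicate that some path from slot $k$ over their $N$ links has span at most $s$ and crosses at least $(1-\delta)\zeta N$ losses. Fix $N$ so large that $\mathbb E\,G[k]\ge1-\delta$, and put
$$H=\epsilon+\sum_{a<i\le a+N}|v_i-v_{i-1}|.$$

During the last $s$ slots, all speeds in this block are within $CH[k]$ of $v_a[k]$. Follow the path just described, or the path with no steps if $G[k]=0$, and continue on vehicle $a$ back to slot $k-s$. By (1) and (2),
$$\sigma_{a+N}[k]\le\sigma_a[k-s]+c\epsilon v_a[k]\big(s-(1-\delta)\zeta N\,G[k]\big)+C\epsilon H[k].$$
By (7), $\langle v_a\rangle=v+O(\epsilon)$, and so $\langle v_aG\rangle\ge v-V\delta-O(\epsilon)$. Averaging gives
$$\langle u_{a+N}-u_a\rangle\ge v\epsilon N(\zeta-\kappa\xi-C_0\delta)-C\epsilon\langle H\rangle,$$
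where $C_0$ does not depend on $N$ or $\delta$.

Sum over $\lfloor n/N\rfloor$ consecutive blocks, and use (5) with $j=0$ on the remaining links. By (14), the errors total $O(n\epsilon^{3/2})$. Since $\langle e_n\rangle\ge\langle u_n\rangle$, letting $\delta\to0$ after the other limits and using fact 3 proves the following.

**Theorem 2.** *Let $b=B$ and $v\le V<\infty$. Let $P_n^V$ be the price when all speeds are restricted to $[0,V]$. Then*
$$\liminf_{\epsilon\to0}\ \liminf_{n\to\infty}\ P_n^V(\epsilon)/n\ \ge\ \gamma .$$

## VII. Evaluation of $\gamma$

### A. Independent losses

Suppose each packet is lost independently with probability $p\in(0,1)$. We compare paths with two solvable models.

For the lower bound, we use Seppäläinen's theorem [11]. Mark the sites of an $n\times\lfloor xn\rfloor$ grid independently with probability $p$, where $p\le x\le1/p$. Let $L$ be the largest number of marks on a chain that increases strictly in both coordinates. Then, almost surely,
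$$\frac Ln\to\frac{2\sqrt{px}-p(1+x)}{1-p}.$$
Such a chain of lost packets defines a path with span at most $xn$ and score at least $cL-\kappa xn$. The choice $x=pc^2/(\kappa+p)^2$ lies in $[p,1/p]$ and gives $\gamma\ge cp/(\kappa+p)$.

For the upper bound, we use stationary queues, as in [14]. Assume $cp<\kappa$, so that $\rho=1/c$ is less than $1-p$. Feed independent Bernoulli($\rho$) arrivals to $n$ queues in series. Queue $i$ can serve one customer in slot $k$, possibly one who has just arrived, exactly when packet $k$ of link $i$ is received.

By the discrete Burke theorem [15], the departures from each stationary queue are again independent Bernoulli($\rho$) variables. Each queue length rises with probability $\rho p$ and, when positive, falls with probability $(1-\rho)(1-p)$. Its mean is therefore $\rho p/(1-\rho-p)$.

Let $Z_0$ count arrivals and $Z_i$ count departures from queue $i$, normalized so that its length is $Z_{i-1}-Z_i$. No service occurs during a loss. Hence every path satisfies $Z_i[k_i]\le Z_{i-1}[k_{i-1}]+m_i$, and
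$$Z_0[k_n]-Z_n[k_n]\ge Z_0[k_n]-Z_0[k_0]-\sum m_i .$$
Choose an optimal path as a function of the losses, which are independent of the arrivals. The right side then has mean
$$\mathbb E\sum\big(\rho(m_i+j_i)-m_i\big)=\rho\Lambda_n.$$
The left side has mean $n\rho p/(1-\rho-p)$. Thus $\Lambda_n\le ncp/(\kappa-cp)$.

For one follower,
$$\max_{m\ge0}\mathbf 1_{\{r_1[-m]\ge1\}}(1-\kappa m)_+\le w_1[0]\le\sum_{m\ge0}(r_1[-m]-\kappa m)_+ .$$
Since $\mathbb P(r_1[k]=j)=(1-p)p^j$, both sides have mean $p\sum_m(1-\kappa m)_++O(p^2)$. The sum equals $c/2\kappa$ when $1/\kappa$ is an integer. We have proved the following.

**Theorem 3.** *Let $b=B$, and let packets be lost independently with probability $0<p<A/(A+b)$. Then*
$$\frac{(A+b)p}{A+bp}\ \le\ \gamma\ \le\ \frac{(A+b)p}{A-(A+b)p}.$$
*For fixed $A$ and $b$, as $p\to0$,*
$$\gamma=\Big(1+\frac bA\Big)p+O(p^2),\qquad \Lambda_1=p\sum_{m\ge0}\Big(1-\frac{Am}b\Big)_++O(p^2).$$
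*In particular, $\gamma/\Lambda_1\to2$ when $b/A$ is an integer.*

### B. Bursty losses

To *add bursts* of length $\ell$ and weight $\mu$ to a channel, start a burst independently at each slot of each link with probability $\mu/\ell^2$. Each burst erases $\ell$ consecutive packets. We add many scales of bursts and let a path make a small detour at each scale. Ganguly, Ginsburg and Nam [12] used this mechanism to show that finite variance does not imply linear growth in lattice last-passage percolation.

**Lemma 2.** Let $Q=(\xi,\zeta)$ and $Q'=(\xi',\zeta')$ be attainable, with $\xi<\xi'$ and $\zeta\le\zeta'$. Fix $\mu>0$. For all large $\ell$, adding bursts of length $\ell$ and weight $\mu$ makes the pair
$$\tfrac12(Q+Q')+\Big(0,\ \tfrac14\sqrt{\mu(\xi'-\xi)}\Big)$$
attainable.

*Proof.* Let $\bar Q=(\bar\xi,\bar\zeta)$ be the midpoint, which is attainable by concatenation. Put $N=\lceil\ell/\sqrt{\mu(\xi'-\xi)}\rceil$, and number $2N$ links in the order of visit.

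Start at slot $0$ and use only the old losses. Follow $Q'$ on a fraction $t$ of the first $N$ links, $Q$ on the rest of them, and $\bar Q$ afterwards. On entering link $N+i$, the span is
$$(N+i)(\bar\xi+\bar\zeta)+(t-\tfrac12)N(\xi'+\zeta'-\xi-\zeta)+o(N).$$
The error is in $L^1$ and is uniform in $t$ and $i$. By choosing $t$, we can therefore aim at any slot within $\lfloor N(\xi'-\xi)/2\rfloor$ of $-\lfloor(N+i)(\bar\xi+\bar\zeta)\rfloor$.

For $1\le i\le N$, these windows contain $(1+o(1))\ell^2/\mu$ sites in total. Some new burst ends in one of them with probability $1-1/e+o(1)$. Choose such a burst uniformly and aim at its end. If there is none, take $t=\frac12$. By symmetry, $\mathbb E\,t=\frac12$. The choice is independent of the old losses, so the aiming error remains $o(N)$ in $L^1$.

On the chosen link, move to the burst and cross whatever remains of it. The extra recovery steps and the missed losses are both bounded by the aiming error. Then resume $\bar Q$ on the unused links. The mean totals are
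$$2N\bar Q+\big(0,(1-1/e)\ell\big)+o(N).$$
Since $(1-1/e)/2>1/4$ and $\bar\xi>0$, facts 1 and 2 finish the proof. ∎

Fix $\mu>0$ and an integer $J\ge1$. Define
$$\eta=(2J)^{-1/2},\qquad\alpha_0=0,\qquad\alpha_{a+1}=(1-\eta^2)\alpha_a+\tfrac14\sqrt{2\eta\mu/J}.$$
We claim that, for every finite $X\subset(0,\infty)$, some channel with $a$ burst types makes all pairs $(\xi,\alpha_a\sqrt\xi)$, $\xi\in X$, attainable. Each type has weight $\mu/J$ and length at least $2c\mu/\kappa$.

For $a=0$, take the lossless channel. For the induction step, apply the claim to $\{(1\pm\eta)\xi:\xi\in X\}$. Then apply Lemma 2 with one $\ell$ large enough for all of $X$. The claim follows from fact 2 and
$$\tfrac12\big(\sqrt{1-\eta}+\sqrt{1+\eta}\big)\ge(1-\eta^2)^{1/4}\ge1-\eta^2.$$

Since $(1-\eta^2)^J\ge\frac12$, we have $\alpha_J\ge\frac18(2J)^{1/4}\sqrt\mu$. Take $a=J$ and $X=\{\alpha_J^2/4\kappa^2\}$. Fact 3 gives
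$$\gamma\ge\frac{\alpha_J^2}{4\kappa}\ge\frac{\mu\sqrt{2J}}{256\,\kappa}. \tag{15}$$
This channel has a finite range of dependence and a positive reception probability. Its outages therefore have exponential tails, as Section II permits.

It remains to bound the price of one follower. Let $Y[k]$ be the total length of the bursts starting at slot $k$ of link 1. These variables are independent and identically distributed, with variance at most $\mu$ and mean at most $\kappa/2c$.

An optimal path over one link ends at a received packet. Every burst covering the losses it crosses therefore starts within its span, and
$$w_1[0]\le\sup_{s\ge0}\sum_{-s<k\le0}(cY[k]-\kappa).$$
Kingman's inequality [16] bounds the expected supremum of a random walk with negative drift by the step variance divided by twice the absolute drift. Hence $\Lambda_1\le c^2\mu/\kappa$, whatever $J$ is. Choosing $\mu$ small and then $J$ large in (15) proves the following.

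**Theorem 4.** *Let $b=B$ and $A>0$. For every $K>0$, there is a stationary channel with a finite range of dependence such that*
$$\Lambda_1\le1/K\qquad\text{and}\qquad\gamma\ge K.$$
*Its loss probability and its mean extra age $\mathbb E\,r_1[0]$ are also at most $1/K$, since both are at most $\Lambda_1$.*

**Example 1.** Let $A=1\ \mathrm{m/s^2}$ and $b=B=5\ \mathrm{m/s^2}$, with independent losses of probability $0.02$. Losses add about $0.020$ periods to the mean age of information. The bounds of Section VII-A give $\Lambda_1<0.064$ and $0.109<\gamma<0.137$.

The first-order headway of a long platoon is $\tau+\epsilon(1+\gamma)$. To first order in $p$, lowering the loss probability by $\Delta p$ is thus worth an added delay of $(1+b/A)\epsilon\,\Delta p$. For these vehicles, that is six times the delay that the mean age would justify. This quantifies the tradeoff suggested in [1] for constant delays.

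**Example 2.** Let $b=B$ and use the controller (9). Suppose that link $i$ loses only packet $i$. Induction in (9) gives $\sigma_i[k]=\sigma_i[0]$ for $0\le k\le i$, so vehicle $i$ brakes fully for $i$ consecutive slots. Vehicle $\lceil v/(b\epsilon)\rceil$ therefore stops, although the leader never slows down and no link loses more than one packet. No limit is involved here. With $v=30\ \mathrm{m/s}$, $b=5\ \mathrm{m/s^2}$ and $\epsilon=0.1\ \mathrm s$, this is the sixtieth follower.

## VIII. Conclusion

A packet-based safety certificate can be verified one pair at a time, but its cost cannot be measured that way. For short update periods, the cost is set by chains of losses across successive links. With equal braking bounds and rare independent losses, a long platoon pays $1+b/A$ times what the mean age of information predicts. With bursts, its cost per vehicle can exceed that of a single follower by any factor.

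Two questions remain. We proved the matching upper bound for each fixed platoon size, and do not know whether $\gamma$ is attained when the platoon grows before the period shrinks. We also have bounds, but no closed form, for $\gamma$ at a fixed independent loss probability.
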